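# ROBUST DIRECTION ESTIMATION FROM FINITELY MANY AVERAGES

Claude

*Autonomous unpublished manuscript*

The directional mean is computed from finitely many averages, but it is not standardized-bias (SB) robust. We determine how much robustness further averages can supply. The model is the von Mises family in a fixed dimension $p$, and the estimating functional is an arbitrary function of the expectations of $m$ fixed functions. No such estimator is SB-robust. A bounded nonincreasing function $b\ge0$ of the concentration $\kappa$ can be guaranteed, up to a constant factor, as the standardized breakdown slope of such an estimator if and only if $\int_1^\infty b^2(\kappa)\,d\kappa/\kappa<\infty$. If $m$ exceeds a constant multiple of $p$ and $K$ is large, the best slope that can be guaranteed for all $\kappa\le K$ has order $\min\{1,(m/\log K)^{1/2}\}$. For $p\ge3$, rotation equivariance reduces this order to $\min\{1,m^{1/(p-2)}K^{-1/2}\}$. If Fisher consistency is not required, the number of averages needed to keep the standardized bias bounded for $\kappa\le K$, at each fixed contamination level below $1/2$, is asymptotic to $\frac12(p-1)\log_2K$.

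## 1. Introduction

Ko and Guttorp (1988) showed that the influence of an outlier on the directional mean, although bounded, can be arbitrarily large in comparison with the spread of the data. He and Simpson (1992) measured bias by the Kullback–Leibler discrepancy and called an estimator SB-robust if the resulting breakdown slope stays away from zero over all concentrations $\kappa$. They proved this property for the spherical median, the $L_1$-estimator and suitably scaled M-estimators. The slope of the mean decays like $\kappa^{-1/2}$. Later work has supplied further M-estimators [Ko and Chang (1993)], depth-based estimators [Pandolfo, Paindaveine and Porzio (2018)] and robust dispersion measures [Demni, Hubert, Porzio and Rousseeuw (2026)].

The mean keeps one advantage over its competitors. It needs only a few running totals, which can be updated, pooled and stored in place of the data. One might hope to make it SB-robust by recording a few more totals, such as higher trigonometric moments. After all, the sphere is compact, and He and Simpson showed that SB-robustness needs no estimate of scale. We show that their results cannot be improved in this way, and we determine how close one can come. The earlier negative results on SB-robustness known to us treat particular estimators. Ours allow any choice of totals and any method of decoding them.

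Section 2 reduces the problem to the study of a seminorm on distributions. In Section 3 we prove that the squared slope, integrated with respect to $\log\kappa$ over $\kappa\ge1$, is at most a constant times the number of averages. A construction shows that, for nonincreasing slopes and up to constants, this is the only restriction. Thus a fixed number of averages can give a slope of order $(\log\kappa)^{-a}$ for any $a>1/2$, while no finite number can give $(\log\kappa)^{-1/2}$.

Section 4 treats positive amounts of contamination. It shows how far the linear bias bound extends, and it counts the averages needed to withstand contamination up to $1/2$. Section 5 concerns equivariance. On the ordinary sphere, keeping the slope above a small constant for $\kappa\le K$ takes on the order of $K^{1/2}$ averages with equivariance and $\log K$ without it. Proofs are collected in Section 6.

Estimation from a fixed list of averages is known elsewhere as linear sketching; see Gribonval, Blanchard, Keriven and Traonmilin (2021) and Megow, Stein and Verschae (2026). Several of our tools are borrowed. Section 2 adapts the two-point and minimum distance arguments of Donoho and Liu (1988) and He and Simpson (1993). The integral bound is a Littlewood–Paley inequality for the von Mises kernel. Its converse uses the products of Salem and Zygmund (1947), and it has a relative in the construction by Jones (1979) of bounded analytic functions with jointly large derivatives. The volume argument in Section 4 is that of Danzer and Grünbaum (1962); Do Ba, Indyk, Price and Woodruff (2010) used a similar argument for sketches. Geometrically increasing frequencies are standard in robust phase estimation [Kimmel, Low and Yoder (2015)], and Cai and Wei (2024) used Gray codes for distributed estimation of a normal mean.

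## 2. Generalities: Averages, breakdown and minimum distance

Let $S_p$ be the unit sphere in $R^p$, $p\ge2$, with uniform probability measure $\sigma$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. We write $\asymp$ for equality up to such constants.

The von Mises distribution $F_{\mu,\kappa}$ has density $e^{\kappa\mu'x}/Z(\kappa)$ with respect to $\sigma$. Its mean vector is $A(\kappa)\mu$, where $A=I_{p/2}/I_{p/2-1}$ is strictly increasing. The Bessel recurrence $1/A=p/\kappa+I_{p/2+1}/I_{p/2}$ gives

$$\frac{\kappa}{p+\kappa}\le A(\kappa)<1,\qquad E\|X-\mu\|^2=2\{1-A(\kappa)\}<\frac{2p}{\kappa}.\tag{2.1}$$

We say that a functional $T$ *uses $m$ averages* if

$$T(P)=g\Big(\int\phi_1\,dP,\dots,\int\phi_m\,dP\Big),$$

where the $\phi_j$ are real, $\sigma$-integrable Borel functions on $S_p$ and $g:R^m\to S_p\cup\{0\}$ is arbitrary. The value $0$ means that no direction is reported, as for the mean when the resultant vanishes. All our results concern functionals, and sampling error is not considered.

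Following He and Simpson (1992), we measure bias by the Kullback–Leibler distance $d_\kappa(\mu,\nu)=\{\kappa A(\kappa)\}^{1/2}\|\mu-\nu\|$. The standardized breakdown function and slope are

$$\varepsilon^*(\delta;\mu,\kappa)=\inf\big\{\varepsilon:\ d_\kappa\big(\mu,T((1-\varepsilon)F_{\mu,\kappa}+\varepsilon G)\big)\ge\delta\text{ for some }G\big\},$$

$$\beta(\mu,\kappa)=\liminf_{\delta\downarrow0}\varepsilon^*(\delta;\mu,\kappa)/\delta .$$

Here $G$ ranges over distributions for which the averages exist, and an empty infimum equals $1$. The estimator is SB-robust if $\inf_{\mu,\kappa}\beta(\mu,\kappa)>0$.

Let $V$ be the span of $1,\phi_1,\dots,\phi_m$, and put

$$\|P-Q\|_V=\sup\Big\{\int\phi\,d(P-Q):\ \phi\in V,\ \sup\phi-\inf\phi\le1\Big\}.$$

This is at most the total variation distance, so Pinsker's inequality yields

$$\|F_{\mu,\kappa}-F_{\nu,\kappa}\|_V\le\tfrac12d_\kappa(\mu,\nu).\tag{2.2}$$

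**Lemma 2.1.** *If $d_\kappa(\mu,\nu)\ge2\delta$ and $\Delta=\|F_{\mu,\kappa}-F_{\nu,\kappa}\|_V$, then*

$$\min\{\varepsilon^*(\delta;\mu,\kappa),\varepsilon^*(\delta;\nu,\kappa)\}\le\Delta/(1+\Delta).$$

For a converse, suppose that the members of $V$ are bounded. Let $M(P)$ be the set of limit points of $\nu_i$ over all sequences $(\nu_i,\tau_i)$ along which $\|P-F_{\nu,\tau}\|_V$ tends to its infimum. Let $z$ be the center of the smallest closed ball containing $M(P)$. Define $T_V(P)=z/\|z\|$, with the value $0$ if $z=0$. This estimator uses $\dim V-1$ averages and does not require knowledge of $\kappa$.

**Lemma 2.2.** *Fix $\mu$ and $\kappa$. Suppose that $b>0$, $0<\eta\le1$ and*

$$\|F_{\mu,\kappa}-F_{\nu,\tau}\|_V\ge\min\{b\,d_\kappa(\mu,\nu),\eta\}\quad\text{for all }\nu,\tau.\tag{2.3}$$

*Then $T_V$ has $\varepsilon^*(\delta;\mu,\kappa)\ge\frac14\min\{b\delta,\eta\}$ for all $\delta>0$.*

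If $V$ contains the coordinate functions, then

$$\|F_{\mu,\kappa}-F_{\nu,\tau}\|_V\ge\tfrac12\|A(\kappa)\mu-A(\tau)\nu\|\ge\tfrac14A(\kappa)\|\mu-\nu\|\ge\frac{d_\kappa(\mu,\nu)}{4(p+\kappa)^{1/2}}.\tag{2.4}$$

In this case $T_V$ is Fisher consistent at the model. Moreover, the mean vector determines the parameters continuously. Hence, to prove $\beta(\mu,\kappa)\ge b/4$, it suffices to verify $\|F_{\mu,\kappa}-F_{\nu,\tau}\|_V\ge b\,d_\kappa(\mu,\nu)$ for $(\nu,\tau)$ near $(\mu,\kappa)$.

## 3. Local stability of estimates based on averages

The first result says that $m$ averages provide a finite amount of local stability, to be shared among all concentrations.

**Theorem 3.1.** *Let $T$ use $m$ averages, and let $\Omega\subset S_p$ have outer measure $\sigma^*(\Omega)>0$. Suppose that $\beta(\mu,\kappa)\ge b(\kappa)\ge0$ for all $\mu\in\Omega$ and $\kappa>0$, where $b$ is measurable. Then $b\le1$ and*

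$$\sigma^*(\Omega)\int_0^\infty b^2(\kappa)\,\frac{2A(\kappa)}{2\kappa+p-1}\,d\kappa\le\frac{m}{p-1}.\tag{3.1}$$

*In particular, $\inf_\kappa\beta(\mu,\kappa)=0$ for almost every $\mu$, and $T$ is not SB-robust.*

The weight in (3.1) is asymptotic to $1/\kappa$. The proof compares only models with equal concentration, so the bound holds even if the decoder $g$ is told the value of $\kappa$.

The mean has slope $\{A(\kappa)/\kappa\}^{1/2}$, which decays far faster than (3.1) requires. The next theorem closes the gap.

**Theorem 3.2.** *There is an absolute integer $n_0$ with the following property. Let $n\ge n_0$ be an integer, and let $b:(0,\infty)\to[0,1]$ be nonincreasing with $\int_1^\infty b^2(\kappa)\,d\kappa/\kappa\le n$. Then some Fisher consistent estimator using $p(4n+1)$ averages of bounded functions has*

$$\beta(\mu,\kappa)\ge c\,b(\kappa)\quad\text{for all }\mu\text{ and }\kappa.$$

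Rescaling $b$ gives an integral test.

**Corollary 3.1.** *Let $b\ge0$ be bounded and nonincreasing. There is an estimator using finitely many averages whose slope is everywhere at least a positive multiple of $b(\kappa)$ if and only if*

$$\int_1^\infty b^2(\kappa)\,\frac{d\kappa}{\kappa}<\infty .$$

*In that case $p(4n_0+1)$ averages suffice.*

The construction makes one bounded function respond at infinitely many scales. A lacunary sum $\sum a_k\cos(2^kx)$ is bounded only if $\sum|a_k|<\infty$. The partial products of $\prod\{1+ia_k\cos(2^kx)\}$ are bounded as soon as $\sum a_k^2<\infty$, which is the condition that (3.1) allows.

## 4. Global stability of estimates based on averages

A slope describes only infinitesimal contamination. At a fixed standardized distance there is a second restriction.

**Theorem 4.1.** *Let $T$ use $m$ averages, and let $N$ be the largest number of directions whose mutual $d_\kappa$-distances are at least $2\delta$. Then*

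$$\inf_\mu\varepsilon^*(\delta;\mu,\kappa)\le N^{-1/m}\le\left[\frac{C\delta}{\{\kappa A(\kappa)\}^{1/2}}\right]^{(p-1)/m}.$$

Together the two restrictions describe the best breakdown function over a range of concentrations. Write

$$\varepsilon_K^*(\delta)=\inf_{\mu,\ \kappa\le K}\varepsilon^*(\delta;\mu,\kappa),\qquad\lambda=1+\frac{\log K}{m}.$$

**Theorem 4.2.** *Let $K\ge2p$.*

(i) *Every estimator using $m$ averages satisfies*

$$\varepsilon_K^*(\delta)\le C\min\{\delta\lambda^{-1/2},e^{-c\lambda}\},\qquad0<\delta\le1.$$

(ii) *If $m\ge7n_0p$, there is a Fisher consistent estimator using $m$ averages of bounded functions such that*

$$\varepsilon_K^*(\delta)\ge c\min\{\delta\lambda^{-1/2},e^{-C\lambda}\},\qquad\delta>0.$$

The constants in the two exponents are not matched. For the slope, part (ii) and Theorem 3.1 give the exact order.

**Corollary 4.1.** *If $K\ge2p$ and $m\ge7n_0p$, then, over estimators using $m$ averages,*

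$$\sup_T\ \inf_{\mu,\ \kappa\le K}\beta(\mu,\kappa)\asymp\min\{1,(m/\log K)^{1/2}\}.$$

At large distances we can also find an exact constant. For an integer $q\ge2$, divide $[-1,1]$ successively into $q,q^2,\dots$ equal intervals. Label the $q$ children of each interval $0,\dots,q-1$, alternating between increasing and decreasing order from one parent to the next. Let $\gamma_k(y)$ be the label at level $k$ of the interval containing $y$. This is the reflected Gray code. The words $(\gamma_1,\dots,\gamma_k)$ correspond one-to-one to the intervals of level $k$. By induction, the words of adjacent intervals differ in one place, and there by one.

Put $h(x)=(x_1,\dots,x_{p-1})/(1+|x_p|)$. Its inverses on the two hemispheres are

$$h_\pm^{-1}(y)=\big(2y,\pm(1-\|y\|^2)\big)/(1+\|y\|^2),$$

and this formula defines a unit vector for every $y\in R^{p-1}$. Record $P\{X_p\ge0\}$ and the averages

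$$w_{jk}=E_P\,\gamma_k(h_j(X))/(q-1),\qquad j\le p-1,\ k\le n.$$

Let $\hat y_j$ be the midpoint of the interval of level $n$ whose digits are $\min\{\lfloor qw_{jk}\rfloor,q-1\}$. The estimate is $h_\pm^{-1}(\hat y)$, with the plus sign if $P\{X_p\ge0\}\ge1/2$. For $q=2$ this amounts to a majority vote on each binary digit.

**Theorem 4.3.** *Let $K>1$ and $n=\lceil\frac12\log_qK\rceil$. The Gray code estimator uses $1+(p-1)n$ averages and satisfies*

$$\varepsilon_K^*(\delta)\ge1/q-(19pq/\delta)^2,\qquad\delta>0.$$

This estimator takes finitely many values, so it is not Fisher consistent. Theorem 4.1 does not assume Fisher consistency either.

For a family of estimators $T_K$, call $\lim_{\delta\to\infty}\liminf_{K\to\infty}\varepsilon_K^*(\delta)$ its *standardized breakdown point*. Theorems 4.1 and 4.3 have the following immediate consequence.

**Corollary 4.2.** *If $T_K$ uses $m_K$ averages and the standardized breakdown point is at least $\varepsilon\in(0,1/2]$, then*

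$$\liminf_{K\to\infty}\frac{m_K}{\log K}\ge\frac{p-1}{2\log(1/\varepsilon)}.$$

*The bound is attained whenever $1/\varepsilon$ is an integer.*

We have not determined the best constant for other values of $\varepsilon$.

## 5. Equivariant estimators on the circle and on hyperspheres

The preceding constructions depend on a coordinate system, and in general they must. Call $T$ equivariant if $T(RP)=RT(P)$ for all rotations $R$ and all $P$ with bounded density. Let $H_l$ be the space of spherical harmonics of degree $l$. For $l\ge1$, its dimension is $2$ if $p=2$ and is of order $l^{p-2}$ if $p\ge3$.

**Theorem 5.1.** *Let $T$ be equivariant and use $m$ averages. There is a set of positive degrees with $\sum\dim H_l\le m$ such that, on densities bounded away from zero and infinity, $T$ depends only on the expectations of the harmonics of these degrees. If $L$ is the largest of them, or $0$ if there are none, then*

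$$\varepsilon^*(\delta;\mu,\kappa)\le\frac{\pi L\delta}{2\{\kappa A(\kappa)\}^{1/2}},\qquad0<\delta\le\{\kappa A(\kappa)\}^{1/2}.$$

Thus any fixed equivariant estimator that uses finitely many averages has slope $O(\kappa^{-1/2})$, as the mean does.

**Theorem 5.2.** *Let $V$ be spanned by the constants and $H_1,H_2,H_4,\dots,H_{2^n}$. Then $T_V$ is equivariant and Fisher consistent, and $\beta(\mu,\kappa)\ge c\min\{1,2^n\kappa^{-1/2}\}$.*

On the circle, about $\log_2K$ real trigonometric moments therefore keep the slope above a constant for $\kappa\le K$. This order is optimal by Theorem 3.1. For $p\ge3$, the space in Theorem 5.2 has dimension of order $2^{n(p-2)}$, while Theorem 5.1 forces $L\le Cm^{1/(p-2)}$. Together with the bound $b\le1$, this gives the following result.

**Corollary 5.1.** *If $p\ge3$, $m\ge p$ and $K\ge1$, then, over equivariant estimators using $m$ averages,*

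$$\sup_T\ \inf_{\mu,\ \kappa\le K}\beta(\mu,\kappa)\asymp\min\{1,m^{1/(p-2)}K^{-1/2}\}.$$

## 6. Proofs

Under $F_{\mu,\kappa}$, the variable $\zeta=1-\mu'X$ has density proportional to $e^{-\kappa\zeta}\{\zeta(2-\zeta)\}^{(p-3)/2}$ on $(0,2)$. Rescaling by $\kappa$ gives the standard bounds

$$E\zeta\asymp\frac1{1+\kappa},\qquad E\zeta^2\asymp\operatorname{Var}\zeta=\frac{dA}{d\kappa}\asymp\frac1{(1+\kappa)^2},\qquad Ee^{\kappa\zeta/2}\le C.\tag{6.1}$$

**Proof of Lemma 2.1.** Let $\Phi=(\phi_1,\dots,\phi_m)$, let $\mathcal C$ be the convex hull of its range, and put $\mathcal D=\mathcal C-\mathcal C$. The support function of $\mathcal D$ at $a$ is $\sup a'\Phi-\inf a'\Phi$. Hence $y=\int\Phi\,d(F_{\mu,\kappa}-F_{\nu,\kappa})$ lies in $t\overline{\mathcal D}$ for every $t>\Delta$. Since $0$ is in the relative interior of $\mathcal D$, it also lies in $t\mathcal D$ for every $t>\Delta$.

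Thus $y=t\int\Phi\,d(G_1-G_0)$ for finitely supported distributions $G_0$ and $G_1$. With $\varepsilon=t/(1+t)$, the mixtures $(1-\varepsilon)F_{\mu,\kappa}+\varepsilon G_0$ and $(1-\varepsilon)F_{\nu,\kappa}+\varepsilon G_1$ have the same averages. Their common estimate is at distance at least $\delta$ from $\mu$ or from $\nu$. Let $t\downarrow\Delta$.

For later use, note that $G_0$ and $G_1$ may be given bounded densities if $\Phi$ is continuous. The averages of such distributions form a convex set with the same closure as $\mathcal C$, so the same argument applies. □

**Proof of Lemma 2.2.** Let $P=(1-\varepsilon)F_{\mu,\kappa}+\varepsilon G$ with $4\varepsilon<\min\{b\delta,\eta\}$. As $\|P-F_{\mu,\kappa}\|_V\le\varepsilon$, every minimizing sequence has $\limsup\|F_{\mu,\kappa}-F_{\nu_i,\tau_i}\|_V\le2\varepsilon$. By (2.3), $d_\kappa(\mu,\nu)\le2\varepsilon/b$ on $M(P)$. The same bound holds for $z$, which lies in the closed convex hull of $M(P)$. Since $\|T_V(P)-z\|\le\|z-\mu\|$, the bias is at most $4\varepsilon/b<\delta$. □

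**Proof of Theorem 3.1.** Let $1,\psi_1,\dots,\psi_r$, with $r\le m$, be an orthonormal basis in $L^2(\sigma)$ for the bounded members of $V$. For $\theta=\kappa\mu$, put $u_j(\theta)=\int\psi_j\,dF_{\mu,\kappa}$. The map $u=(u_1,\dots,u_r)$ is smooth on $R^p$. A function whose range has length at most one has variance at most $1/4$, so

$$\|F_{\mu,\kappa}-F_{\nu,\kappa}\|_V\le\tfrac12\|u(\kappa\mu)-u(\kappa\nu)\|.\tag{6.2}$$

Define

$$I(\kappa)=\int\|u(\kappa\mu)\|^2d\sigma(\mu),\qquad J(\kappa)=\sum_j\int\|\nabla u_j(\kappa\mu)\|^2d\sigma(\mu).$$

The average of $F_{\mu,\kappa}$ over $\mu$ is $\sigma$, so Jensen's inequality gives $I\le m$.

Both $Z(\|\theta\|)$ and $Z(\|\theta\|)u_j(\theta)$ equal their own Laplacians, because $e^{\theta'x}$ does when $\|x\|=1$. It follows that $\operatorname{div}(Z^2\nabla u_j)=0$, and hence $\operatorname{div}(Z^2\nabla u_j^2)=2Z^2\|\nabla u_j\|^2$. With $w(\kappa)=\kappa^{p-1}Z^2(\kappa)$, the divergence theorem yields

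$$w(t)\,\frac{dI}{dt}=2\int_0^tw(\kappa)J(\kappa)\,d\kappa .$$

On $[\kappa,\infty)$ the logarithmic derivative of $w$ is at most $2+(p-1)/\kappa$. Dividing by $w(t)$ and integrating, we obtain

$$m\ge2\int_0^\infty J(\kappa)\int_\kappa^\infty\frac{w(\kappa)}{w(t)}\,dt\,d\kappa\ge\int_0^\infty J(\kappa)\,\frac{2\kappa}{2\kappa+p-1}\,d\kappa.\tag{6.3}$$

Now fix $\kappa$ and $0<b_0<b(\kappa)$. Let $\Omega_k$ be the set of $\mu$ such that $\varepsilon^*(\delta;\mu,\kappa)>b_0\delta$ for all $0<\delta\le1/k$. These sets cover $\Omega$. By Lemma 2.1,

$$\|F_{\mu,\kappa}-F_{\nu,\kappa}\|_V\ge\tfrac12b_0\,d_\kappa(\mu,\nu)$$

whenever $\mu,\nu\in\Omega_k$ and $d_\kappa(\mu,\nu)<2/k$. Some $\Omega_k$ is infinite, so (2.2) gives $b_0\le1$.

By (6.2) and continuity, $\|u(\kappa\mu)-u(\kappa\nu)\|\ge b_0d_\kappa(\mu,\nu)$ for all sufficiently close $\mu,\nu$ in the closure $\overline{\Omega}_k$. A Lebesgue density point $\mu$ of this closure can be approached within it from every tangent direction. At such a point,

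$$\kappa^2\sum_j\{v'\nabla u_j(\kappa\mu)\}^2\ge b_0^2\kappa A(\kappa)$$

for every unit vector $v\perp\mu$. This holds almost everywhere on $\bigcup_k\overline{\Omega}_k$, a set of measure at least $\sigma^*(\Omega)$. Summing over an orthonormal tangent basis and letting $b_0\uparrow b(\kappa)$ gives

$$J(\kappa)\ge\sigma^*(\Omega)(p-1)b^2(\kappa)A(\kappa)/\kappa .$$

Substitution in (6.3) proves (3.1). The weight in (3.1) has infinite integral, so each set $\{\mu:\inf_\kappa\beta(\mu,\kappa)\ge1/k\}$ is null. □

**Proof of Theorem 3.2.** We use Lemmas 6.1 and 6.2 below and take $n_0\ge3$. Set $a_0=1$ and $a_k=\max\{b(4^{k-2}),a_{k-1}/\sqrt2\}$ for $k\ge1$. Monotonicity of $b$ gives $\sum_{k\ge1}b^2(4^{k-2})\le2+n$. Since $a_k^2\le b^2(4^{k-2})+a_{k-1}^2/2$, we have $\sum a_k^2\le2(3+n)$. Thus

$$a_0=1,\qquad a_k/\sqrt2\le a_{k+1}\le a_k,\qquad\sum_ka_k^2\le4n.\tag{6.4}$$

Let $V$ be spanned by $1$, the coordinates $x_j$ and the functions $\psi(x_j)$, where $\psi$ runs over the $4n$ functions of Lemma 6.1.

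Fix $\mu$ and $\kappa\ge1$. Any second parameter $(\nu,\tau)$ can be written as

$$\tau\nu-\kappa\mu=s\kappa^{1/2}v-2t\kappa\mu,\qquad D=(s^2+t^2)^{1/2},\tag{6.5}$$

with $v$ a unit vector orthogonal to $\mu$. If $D\le1/4$, the tangent of the angle between $\mu$ and $\nu$ is at most $2|s|\kappa^{-1/2}$, so $d_\kappa(\mu,\nu)\le2D$.

The likelihood ratio of $F_{\nu,\tau}$ to $F_{\mu,\kappa}$ is $e^U/Ee^U$, where

$$U=s\kappa^{1/2}v'X+2t\kappa\zeta,\qquad|U|\le3D(1+\kappa\zeta).$$

By (6.1) and $|e^U-1-U|\le U^2e^{|U|}$, for $D\le c$ and bounded $\phi$,

$$\Big|\int\phi\,d(F_{\nu,\tau}-F_{\mu,\kappa})-\operatorname{Cov}\{\phi(X),U\}\Big|\le CD^2\sup|\phi|.\tag{6.6}$$

There is a coordinate $j$ with $\mu_j^2\le1/2$ and $v_j^2\ge1/(2p)$. Indeed, at most one coordinate has $\mu_i^2>1/2$, and for that coordinate $v_i^2\le1-\mu_i^2<1/2$. Put $\rho^2=(1-\mu_j^2)/\kappa$ and choose $k$ with $1\le2^k\rho<2$. Then $4^k<8\kappa$, so

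$$a_k\ge\max\{b(\kappa),(8\kappa)^{-1/4}\}.$$

Lemmas 6.1 and 6.2, together with (6.6), give for $D\le c$

$$\|F_{\mu,\kappa}-F_{\nu,\tau}\|_V\ge ca_kD-C\kappa^{-1/2}D-CD^2.$$

Consequently there are constants $\kappa_0\ge1$ and $c_1>0$, depending only on $p$, such that

$$\|F_{\mu,\kappa}-F_{\nu,\tau}\|_V\ge c\,b(\kappa)\,d_\kappa(\mu,\nu)\quad\text{if }\kappa\ge\kappa_0\text{ and }D\le c_1b(\kappa).\tag{6.7}$$

For $\kappa\ge\kappa_0$, the theorem follows from the observation after (2.4). For $\kappa<\kappa_0$, it follows from (2.4) and Lemma 2.2. □

**Lemma 6.1.** *Suppose that (6.4) holds and $n$ is at least a sufficiently large absolute constant $n_0$. There are $4n$ real Borel functions $\psi$ on $R$, bounded by $e^{5/2}$, with the following property. If $Y$ is standard normal, $z,s,t\in R$, $k\ge0$ and $1\le2^k\rho<2$, then*

$$\max_\psi\big|E\,\psi(z+\rho Y)\{sY+t(Y^2-1)\}\big|\ge\tfrac1{10}a_k(s^2+t^2)^{1/2}.$$

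**Proof.** All constants in this proof are absolute. For $\chi=\cos$ or $\sin$, put $\Pi_j=1$ for $j<0$ and

$$\Pi_j(x)=\Pi_{j-n}(x)\{1+ia_j\chi(2^jx)\},\qquad j\ge0.$$

By monotonicity, the sum of $a_j^2$ over a residue class modulo $n$ is at most $1+n^{-1}\sum a_j^2\le5$. Hence $1\le|\Pi_j|\le e^{5/2}$.

The increment $\Pi_j-\Pi_{j-n}$ is bounded by $Ca_j$, and its frequencies have absolute values in $[\frac342^j,\frac542^j]$. The increments are therefore orthogonal, and along each residue class $\Pi_j$ converges in $L^2[0,2\pi]$. Choose periodic Borel versions of the limits bounded by $e^{5/2}$. Their real and imaginary parts, for both choices of $\chi$, are the $4n$ functions.

Assume $s^2+t^2=1$ and write $\mathcal Lf=Ef(z+\rho Y)\{sY+t(Y^2-1)\}$. Then $\mathcal L1=0$. With $\xi=2^k\rho\in[1,2)$,

$$|\mathcal Le^{i2^kx}|=|is\xi-t\xi^2|\,e^{-\xi^2/2}\ge2e^{-2}.$$

Choose $\chi$ so that $|\mathcal L\chi(2^kx)|\ge\sqrt2e^{-2}$, and let $\Pi$ be the corresponding limit along the class of $k$.

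We first control the lower frequencies. By (6.4), the derivative of $\Pi_{k-n}$ is bounded by

$$C\sum_{1\le r\le k/n}a_{k-rn}2^{k-rn}\le Ca_k2^{k-n/2}.$$

So $\Pi_k(x)$ differs from $\Pi_{k-n}(z)\{1+ia_k\chi(2^kx)\}$ by at most $Ca_k2^{k-n/2}|x-z|$. Since $|\Pi_{k-n}(z)|\ge1$,

$$|\mathcal L\Pi_k|\ge a_k(\sqrt2e^{-2}-C2^{-n/2}).$$

For the higher frequencies we use the inequality of Bohr (1935): a trigonometric polynomial $f$ with no frequency in $(-\omega,\omega)$ has a primitive bounded by $\pi\sup|f|/(2\omega)$. Integration by parts then gives $|\mathcal Lf|\le C\sup|f|/(\omega\rho)$. Applying this to the increments,

$$|\mathcal L(\Pi-\Pi_k)|\le C\sum_{r\ge1}a_{k+rn}2^{-rn}\le Ca_k2^{-n}.$$

As $e^{-2}>1/10$, we have $|\mathcal L\Pi|\ge\sqrt2a_k/10$ for $n\ge n_0$. The real or the imaginary part of $\Pi$ satisfies the claim. □

**Lemma 6.2.** *Let $\kappa\ge1$, let $e$ be a unit vector with $z=e'\mu$ and $z^2\le1/2$, and let $U$ and $D$ be as above. Put $\rho^2=(1-z^2)/\kappa$ and $s_1=s\,e'v/(1-z^2)^{1/2}$. For every Borel function $\psi$ with $|\psi|\le1$,*

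$$\big|\operatorname{Cov}\{\psi(e'X),U\}-E\,\psi(z+\rho Y)\{s_1Y+t(Y^2-1)\}\big|\le CD\kappa^{-1/2}.$$

**Proof.** Since $\psi$ need not be continuous, we use a chart in which $e'x$ is exactly affine. The vector $a=(\mu-ze)/(1-z^2)$ satisfies $a'\mu=1$, $a'e=0$ and $\|a\|\le\sqrt2$. Write $x=\mu+w-\zeta a$, with $w\perp\mu$ and $\zeta=1-\mu'x$. Then $e'x=z+e'w$, and the sphere has equation $2\zeta=\|w-\zeta a\|^2$.

By the implicit function theorem, uniformly in $a$, a neighborhood of $\mu$ is a graph over $\|w\|\le c$. On it $\zeta=\frac12\|w\|^2+O(\|w\|^3)$, and the area element is $dS=\{1+O(\|w\|)\}\,dw$. Put $y=\kappa^{1/2}w$ and $R(y)=\kappa^{-1/2}(1+\|y\|^3)$. On the patch $\|y\|\le c\kappa^{1/6}$,

$$\kappa^{(p-1)/2}e^{-\kappa\zeta}\,dS=e^{-\|y\|^2/2}\{1+O(R(y))\}\,dy,\qquad U=s\,v'y+t\|y\|^2+O(DR(y)).$$

Off the patch, $\kappa\zeta\ge c\kappa^{1/3}$ and $|U|\le CD\kappa$. The contributions of this region, and of the corresponding normal tail, decay faster than every power of $\kappa$.

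After normalization, the covariance is therefore within $CD\kappa^{-1/2}$ of

$$E\,\psi(z+\kappa^{-1/2}e'W)\big[s\,v'W+t\{\|W\|^2-(p-1)\}\big],$$

where $W$ is standard normal on $\mu^\perp$. Conditioning on $Y=e'W/(1-z^2)^{1/2}$ gives the stated expression. □

**Proof of Theorem 4.1.** We may assume $N\ge2$. Take directions $\mu_1,\dots,\mu_N$ as in the statement, and let $0<\varepsilon<\inf_\mu\varepsilon^*(\delta;\mu,\kappa)$. By Lemma 2.1,

$$\|F_{\mu_i,\kappa}-F_{\mu_j,\kappa}\|_V\ge\varepsilon/(1-\varepsilon),\qquad i\ne j.\tag{6.8}$$

Let $1$ and the components of $\Psi$ form a basis for the bounded members of $V$. The closed convex hull $\mathcal C$ of the range of $\Psi$ is a compact set with nonempty interior in $R^r$, where $1\le r\le m$. Put $y_i=\int\Psi\,dF_{\mu_i,\kappa}$.

The sets $(1-\varepsilon)y_i+\varepsilon\operatorname{int}\mathcal C$ lie in $\mathcal C$. If two of them met, then $(1-\varepsilon)(y_i-y_j)/\varepsilon$ would be interior to $\mathcal C-\mathcal C$, contradicting (6.8). Comparing volumes gives $N\varepsilon^r\le1$, which proves the first inequality. The second holds because the caps of $d_\kappa$-radius $2\delta$ about the $\mu_i$ cover $S_p$. □

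**Proof of Theorem 4.2.** (i) Write $\varepsilon=\varepsilon_K^*(\delta)$. For $p\le\kappa\le K$, (2.1) gives $\kappa A(\kappa)\ge1$. Thus there are pairs of directions with $d_\kappa(\mu,\nu)=2\delta$, and their angle $\alpha$ is at most $\pi\delta\{\kappa A(\kappa)\}^{-1/2}$. Lemma 2.1 and (2.2) give $\varepsilon\le\delta$. Lemma 2.1 and (6.2) give $\|u(\kappa\mu)-u(\kappa\nu)\|\ge2\varepsilon$ for every such pair.

Integrate the derivative of $u$ along a uniformly rotated arc of length $\alpha$ and apply the Cauchy–Schwarz inequality. At each point of the arc the position and the unit tangent are uniformly distributed, so

$$4\varepsilon^2\le\alpha^2\kappa^2J(\kappa)/(p-1).$$

Hence $J(\kappa)\ge c\varepsilon^2/(\delta^2\kappa)$ on $[p,K]$, and (6.3) yields $\varepsilon^2\log(K/p)\le Cm\delta^2$. Together with $\varepsilon\le\delta$ and $K\ge2p$, this gives $\varepsilon\le C\delta\lambda^{-1/2}$.

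At $\kappa=K$, the number $N$ in Theorem 4.1 is at least $\max\{2,cK^{(p-1)/2}\}$, and hence at least $K^c$ for a suitable $c$. Therefore $\varepsilon\le K^{-c/m}\le Ce^{-c\lambda}$.

(ii) Put

$$n=\lfloor m/(7p)\rfloor,\qquad a=\min\{1,(n/\log K)^{1/2}\},\qquad Q=2K^{1/(2n)}.$$

Take the space from the proof of Theorem 3.2 with $b=a$ on $(0,K]$ and $b=0$ elsewhere. Enlarge it by $\cos(Q^kx_j)$ and $\sin(Q^kx_j)$ for $1\le k\le n$ and $j\le p$. The resulting $T_V$ uses at most $p(6n+1)\le m$ averages.

For $\kappa_0\le\kappa\le K$, apply Lemma 6.3 below with $\xi^2$ a small multiple of $a$. It shows that $\|F_{\mu,\kappa}-F_{\nu,\tau}\|_V\le ca^2/Q^2$ implies $D\le c_1a$, in which case (6.7) applies. Thus, for all $\nu$ and $\tau$,

$$\|F_{\mu,\kappa}-F_{\nu,\tau}\|_V\ge c\min\{a\,d_\kappa(\mu,\nu),a^2/Q^2\}.$$

For $\kappa<\kappa_0$ the same inequality follows from (2.4). Since $a\ge c\lambda^{-1/2}$ and $a^2/Q^2\ge ce^{-C\lambda}$, Lemma 2.2 completes the proof. □

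**Lemma 6.3.** *Let $Q\ge2$ and $1\le\kappa\le Q^{2n}$. Suppose that $V$ contains $1$, $x_j$, $\cos(Q^kx_j)$ and $\sin(Q^kx_j)$ for $j\le p$ and $1\le k\le n$. If $0<\xi\le c$ and $\|F_{\mu,\kappa}-F_{\nu,\tau}\|_V\le\xi^4/Q^2$, then the quantity $D$ in (6.5) is at most $C\xi^2$.*

**Proof.** Let $E_0$ and $E_1$ denote expectation under $F_{\mu,\kappa}$ and $F_{\nu,\tau}$. Put $\eta=\xi^4/Q^2$ and $r_i^2=E_i\|X-\mu\|^2$. Then $r_0\asymp\kappa^{-1/2}$ and

$$r_1^2=2\{1-A(\tau)\}+A(\tau)\|\nu-\mu\|^2\ge\tfrac12\|\nu-\mu\|^2.\tag{6.9}$$

With (6.1), this implies $E_i\|X-\mu\|^4\le Cr_i^4$. We claim that

$$|r_1^2-r_0^2|\le C\xi^2r_0^2,\qquad\|E_1X-E_0X\|\le C\xi^2r_0.\tag{6.10}$$

The coordinate functions bound both left sides by $C\eta$. This proves the claim if $r_0\ge\xi/Q$.

Otherwise choose $k_0\ge1$ with $\xi/Q\le Q^{k_0}r_0<\xi$. For small $\xi$ we have $Q^{k_0}\le\kappa^{1/2}$, so $k_0\le n$. For $\omega=Q^k$ with $1\le k\le n$, Taylor expansion of $1-\cos\omega(x_j-\mu_j)$ and $\sin\omega(x_j-\mu_j)$, which belong to $V$, gives

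$$|r_1^2-r_0^2|\le C\{\eta/\omega^2+\omega^2(r_0^4+r_1^4)\},\tag{6.11}$$

$$\|E_1X-E_0X\|\le C\{\eta/\omega+\omega^2(r_0^3+r_1^3)\}.\tag{6.12}$$

We show by induction that $Q^kr_1\le2\xi$ for $1\le k\le k_0$. The case $k=1$ follows from $r_1^2\le r_0^2+C\eta$. If the bound holds at $k$, then (6.11) gives, for small $\xi$,

$$r_1^2\le2r_0^2+C\eta Q^{-2k}.\tag{6.13}$$

When $k<k_0$, it follows that $(Q^{k+1}r_1)^2\le2\xi^2+C\xi^4\le4\xi^2$, as required. At $\omega=Q^{k_0}$ we have $\eta\le\xi^2\omega^2r_0^2$ and $\omega r_0<\xi$. Now (6.13) gives $r_1\le2r_0$, and (6.11) and (6.12) give (6.10).

By (6.10) and the middle inequality of (2.4), $\|\nu-\mu\|\le C\xi^2\kappa^{-1/2}$. Then (6.9) and (6.10) give $|A(\tau)-A(\kappa)|\le C\xi^2/\kappa$. The function $A$ is increasing, with derivative at least $c/\kappa^2$ on $[\kappa/2,2\kappa]$. Hence $|\tau/\kappa-1|\le C\xi^2$. Substitution in (6.5) shows that $|s|+|t|\le C\xi^2$. □

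**Proof of Theorem 4.3.** Let $P=(1-\varepsilon)F_{\mu,\kappa}+\varepsilon G$, with $\kappa\le K$ and $\alpha=1/q-\varepsilon>0$. Put $\rho^2=2p/(\alpha\kappa)$ and $B=\{x:\|x-\mu\|\le\rho\}$. By (2.1) and Markov's inequality, $P(B)>1-1/q$. We show that

$$\|T(P)-\mu\|\le13q\,p^{1/2}\rho.\tag{6.14}$$

This is trivial if $3\rho>2$. Otherwise let $k\ge0$ be the largest integer with $2q^{-k}\ge3\rho$. Then $k\le n$ and $2q^{-k}<3q\rho$.

Suppose that a digit takes values between the integers $a$ and $b$ on $B$. Its recorded average $w$ satisfies $w\ge a/q$, and also $w<(b+1)/q$ if $b<q-1$. The decoded digit thus lies between $a$ and $b$.

The map $h$ is $\sqrt2$-Lipschitz, so $h_j(B)$ meets at most two adjacent intervals of level $k$. By the adjacency property of the code, the first $k$ decoded digits name one of these intervals. Hence $|\hat y_j-h_j(\mu)|\le4q^{-k}<6q\rho$.

If $|\mu_p|>\rho$, the majority sign is correct. If not, both points $h_\pm^{-1}(h(\mu))$ are within $2\rho$ of $\mu$. The maps $h_\pm^{-1}$ are 2-Lipschitz, so the error is at most $12q(p-1)^{1/2}\rho+2\rho$, which proves (6.14). The standardized bias is therefore less than $19pq\alpha^{-1/2}$, and the theorem follows. □

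**Proof of Theorem 5.1.** Regard $V_R=\{\phi\circ R:\phi\in V\}$ as a subspace of $L^1(\sigma)$. By equivariance, for each rotation $R$, the value of $T$ at a bounded density is determined by the integrals of the members of $V_R$. The space $W=\bigcap_RV_R$ is rotation invariant. By finite dimensionality, $W=V_{R_1}\cap\dots\cap V_{R_k}$ for some $R_1,\dots,R_k$.

Let $f_0$ and $f_1$ be densities, bounded away from zero and infinity, that give the same integrals to $W$. Every linear functional on $\sum V_{R_i}$ is integration against a bounded function, and the annihilator of an intersection is the sum of the annihilators. Hence $f_1-f_0=h_1+\dots+h_k$, where $h_i$ is bounded and annihilates $V_{R_i}$. In particular, $\int h_i\,d\sigma=0$.

Starting at $f_0$, add $h_1/N,\dots,h_k/N$ in turn, and repeat this $N$ times. Every intermediate function is uniformly within $O(1/N)$ of the segment from $f_0$ to $f_1$, so it is a density when $N$ is large. No step changes $T$. Thus $T$ takes the same value at $f_0$ and $f_1$.

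A finite-dimensional rotation invariant subspace of $L^1(\sigma)$ is a sum of spaces $H_l$. Indeed, the projection on $H_l$ is a weighted integral of rotations and so preserves the subspace, each $H_l$ is irreducible, and an integrable function is determined by its projections. Since $W$ contains the constants and $\dim W\le m+1$, the first assertion follows.

Let $R_\alpha$ be rotation through $\alpha$ in a fixed plane. For $\phi\in W$, the function $\alpha\mapsto\phi(R_\alpha x)$ is a trigonometric polynomial of degree at most $L$. If $\sup\phi-\inf\phi\le1$, Bernstein's inequality bounds its derivative by $L/2$. Hence directions at angle $\alpha$ satisfy $\|F_{\mu,\kappa}-F_{\nu,\kappa}\|_W\le L\alpha/2$.

Take $d_\kappa(\mu,\nu)=2\delta$, so that $\alpha\le\pi\delta\{\kappa A(\kappa)\}^{-1/2}$. Apply the proof of Lemma 2.1 to $W$, with contaminants of bounded density. The stated bound follows at one of $\mu$ and $\nu$, and then at every direction by equivariance. □

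**Proof of Theorem 5.2.** The space $V$ is rotation invariant and contains the coordinates, so $T_V$ is equivariant and Fisher consistent. For $\kappa\le8p$, use (2.4). Otherwise let $l$ be the largest power of two not exceeding $\min\{2^n,(\kappa/(8p))^{1/2}\}$.

Let $\nu=\mu\cos\alpha+v\sin\alpha$, where $v\perp\mu$ is a unit vector and $0\le l\alpha\le1$, and let $\tau\ge\kappa/2$. Put $z(x)=\mu'x+iv'x$. The function $\phi=\operatorname{Im}z^l$ belongs to $H_l$, is bounded by one and has mean zero under $F_{\mu,\kappa}$.

Under $F_{\nu,\tau}$, the variable $y=e^{-i\alpha}z(X)$ has the same distribution as its conjugate. It satisfies $|y|\le1$ and $|y-1|\le\|X-\nu\|$. So $Ey^l$ is real, and by (2.1),

$$Ey^l\ge1-l(2p/\tau)^{1/2}\ge\tfrac14 .$$

Therefore

$$\|F_{\mu,\kappa}-F_{\nu,\tau}\|_V\ge\tfrac12\sin(l\alpha)\,Ey^l\ge\frac{l\alpha}{16}\ge\frac{l}{16\kappa^{1/2}}\,d_\kappa(\mu,\nu).$$

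The observation after (2.4) gives the result. □
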